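# When Does Index Coding Help in a Cellular Network? A Criterion for Two Senders and Undecidability for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, zero-error unicast index coding is studied in a cellular network, where each sender knows some of the messages and each receiver hears some of the senders. The question is whether any code is shorter than uncoded transmission. For two senders, a necessary and sufficient condition is given. It can be tested in linear time, and if any code helps, then a scalar linear code does. For four senders and unrestricted message length, the question is proved to be undecidable, both for arbitrary codes and for binary linear codes. The proof uses the recently established undecidability of linear information inequalities. Furthermore, when the number of senders is not bounded, every linear information inequality with integer coefficients is shown to be equivalent to the optimality of uncoded transmission in a network computed from it. In particular, there is a cellular network in which only nonlinear codes help. The case of three senders remains open.

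## I. Introduction

Index coding, which originates with Birk and Kol [1], uses the side information of receivers to shorten a broadcast. Finding the optimal codelength is hard, but it is easy to tell whether coding is useful at all. For one sender and unicast demands, some code beats uncoded transmission exactly when the side information graph has a cycle [2].

Index coding with messages distributed among several senders was studied in [3]–[5], with every receiver hearing every sender. For scalar linear codes in this model, Kim and No [6, Theorem 4] found the counterpart of the cycle criterion. For any number of senders, a transmission can be saved exactly when there is a subgraph that they call a message-connected 0-cycle.

Kim and No also introduced the cellular model, in which a receiver hears only the senders that cover it. For two senders, they expressed the optimal binary scalar linear codelength through fitting matrices and classified the cycles that save a transmission on their own. They found that their earlier criterion fails in this model, and that even a receiver without side information can make a saving possible [6, Example 6]. They left open the general condition under which uncoded transmission is optimal.

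A separate line of work connects network problems with entropy. Chan and Grant [7] encoded entropy functions in networks, and Li [8] proved that the solvability of network coding is undecidable. Recently, Chen [9] and Konstantinidis, Li, and Mogavero [10] proved that the validity of unconditional linear information inequalities is undecidable. Chen deduced that one cannot decide whether a *supplied* single-sender index code can be improved. In that problem the code to be beaten is part of the input. If it is fixed to be uncoded transmission, the single-sender problem becomes the cycle test above.

In this paper, the comparison with uncoded transmission is studied for cellular networks. Demands are unicast, decoding has zero error, and messages may have any finite length. We prove the following.

1. With two senders, coding helps exactly when some cycle is served entirely by one sender, or is both reachable from a shared message and able to reach a shared receiver (Theorem 1). This answers the question of [6] in its original setting, and the answer also holds for vector and nonlinear codes.
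2. With an unbounded number of senders, the optimality of uncoded transmission expresses every integer linear information inequality (Theorem 2). Hence there is a network in which a nonlinear code helps and no linear code does (Corollary 1).
3. With four senders, no algorithm decides whether coding helps (Theorem 4). Thus no computable criterion extends the cycle test to four senders.

The undecidability of information inequalities is taken from [9], [10]. Our contributions are the two-sender criterion and the reductions to cellular networks.

The model is described in Section II, and two senders are treated in Section III. Information inequalities are converted to networks in Section IV. The four-sender construction is given in Section V, and Section VI concludes the paper.

## II. Preliminary

### A. Notations

Let $[n]=\{1,\ldots,n\}$, and write $x_A=(x_j)_{j\in A}$. The out-neighborhood of a vertex $v$ of a digraph is $N(v)$. Every vertex is reachable from itself. Random variables take finitely many values, logarithms are binary, and $\mathbb F$ denotes a finite field. The total correlation of a tuple $Z=(Z_v)_v$ is
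$$\tau(Z)=\sum_v H(Z_v)-H(Z).$$

A tuple of random variables is *$\mathbb F$-linear* if its entries are linear images of one uniform vector over $\mathbb F$. A *form* is an expression
$$\ell(W)=\sum_{A\subseteq[m]}\gamma_AH(W_A),\qquad \gamma_A\in\mathbb Z .$$
It is *valid* if $\ell(W)\ge0$ for all $W=(W_1,\ldots,W_m)$, and *$\mathbb F$-valid* if this holds for all $\mathbb F$-linear $W$.

A valid inequality remains true when all entropies are conditioned on a further variable. The same holds for $\mathbb F$-valid inequalities and jointly $\mathbb F$-linear variables, since each conditional law is a translate of an $\mathbb F$-linear law.

### B. Problem Formulation

**Definition 1.** A *cellular network* has $n$ messages, $n$ receivers, and finitely many senders. Sender $s$ knows the messages indexed by $M_s\subseteq[n]$. Receiver $j$ wants $x_j$, knows $x_{\mathcal X_j}$ with $j\notin\mathcal X_j$, and hears a set $\mathcal S_j$ of senders. At least one sender in $\mathcal S_j$ knows $x_j$.

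**Definition 2.** A *code* over a finite alphabet $\Sigma$ with $|\Sigma|\ge2$ has messages $x_j\in\Sigma^{d_j}$ and sub-codewords $y_s=f_s(x_{M_s})\in\Sigma^{L_s}$. For every message tuple, receiver $j$ must recover $x_j$ from $y_{\mathcal S_j}$ and $x_{\mathcal X_j}$. The code is *$\mathbb F$-linear* if $\Sigma=\mathbb F$ and all $f_s$ are linear. It is *saving* if
$$\sum_s L_s<\sum_j d_j .$$
Uncoded transmission is *optimal* if there is no saving code.

Unequal lengths $d_j\ge0$ are only a convenience. Lengthening all messages to a common length, and sending the new symbols uncoded, preserves both linearity and the saving. The model of [6, Section V] has two senders, $\mathbb F_2$-linear codes, and all $d_j=1$.

In the converse proofs, the messages $X_j$ are independent and uniform, and $Y_s=f_s(X_{M_s})$. A code is not saving if
$$\sum_sH(Y_s)\ge\sum_jH(X_j).\tag{1}$$

We use two known results.

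**Claim 1** (Chan [11]). Let $r_i=\sum_{A\ni i}\gamma_A$. The form $\ell$ is valid if and only if all $r_i\ge0$ and the form
$$\ell^\circ=\ell-\sum_ir_iH(W_i\mid W_{[m]\setminus\{i\}})$$
is valid.

**Claim 2** ([9, Theorem 2], [10, Theorem 1.2]). From an input to a fixed universal Turing machine, one can compute a form that is valid if the machine runs forever and is not $\mathbb F_2$-valid if it halts.

## III. Cellular Networks With Two Senders

Let $M_c=M_1\cap M_2$, and let $R_c$ be the set of receivers that hear both senders. Let $\hat{\mathcal G}$ be the digraph on $[n]$ with an arc $j\to l$ whenever $l\in\mathcal X_j$ and some sender heard by $j$ knows $x_l$. Other side information can be discarded, as in [6, Proposition 2]. Indeed, it does not affect what the receiver hears, so the decoder may replace it by a constant.

**Theorem 1.** For a cellular network with two senders, the following are equivalent.

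1. There is a saving code.
2. Over every finite field, there is a scalar linear code of length $n-1$.
3. $\hat{\mathcal G}$ has a cycle $C$ with at least one of these properties:
   - (i) one sender knows all messages of $C$ and is heard by all receivers of $C$;
   - (ii) $C$ is reachable from $M_c$, and $R_c$ is reachable from $C$.

*Proof.* Clearly 2) implies 1).

*Sufficiency of 3).* We construct a code as in 2). Messages that are not mentioned are sent uncoded. Write $j^+$ for the successor of $j$ on $C$. Under (i), the sender transmits all but one of the differences $x_j-x_{j^+}$, and these determine the remaining one.

Assume (ii). Each receiver $j\notin R_c$ hears a unique sender $\sigma(j)$, which knows $x_j$ and the messages of all out-neighbors of $j$.

First suppose that $C\cap R_c=\emptyset$. Take a shortest path $v_0,\ldots,v_r$ from $C$ to $R_c$. For each $j\in C\cup\{v_1,\ldots,v_{r-1}\}$, let $\sigma(j)$ transmit
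$$\begin{cases}x_j-x_{j^+},& j\in C\setminus\{v_0\},\\ x_{v_0}-x_{v_0^+}+x_{v_1},& j=v_0,\\ x_{v_i}-x_{v_{i+1}},& j=v_i,\ 1\le i<r.\end{cases}$$
Each such receiver decodes from its own symbol. Receiver $v_r$ adds the symbols of $C$ to obtain $x_{v_1}$ and then follows the path to $x_{v_r}$. It needs no symbol of its own, so one transmission is saved.

Next suppose that $C$ meets $R_c$. We adapt the spanning tree code of [6, Theorem 6]. Let $B$ consist of $C$ and a shortest path from $M_c$ to $C$, and extend $j\mapsto j^+$ along this path. Join two vertices of $B$ if some sender knows both messages. This graph is connected because $B$ meets $M_c$. The pairs $\{j,j^+\}$ with $j\in B\setminus R_c$ form a forest in it, since at least one arc of $C$ is omitted. Extend the forest to a spanning tree.

Transmit the difference along each tree edge, using $\sigma(j)$ for the edge $\{j,j^+\}$ of the original forest. Receivers outside $R_c$ decode directly. Receivers in $R_c$ learn all differences within $B$ and also decode. This uses $|B|-1$ symbols.

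*Necessity of 3).* Suppose that 3) fails, and consider any code. We use the usual acyclic decoding argument. If $A$ induces an acyclic subgraph, then $X_A$ is determined by the sub-codewords heard in $A$ and the messages of the out-neighbors outside $A$.

Let $E$ be the set of vertices from which $R_c$ is not reachable. Let $P$ be the set of remaining vertices that are reachable from $M_c$, and let $Q$ be the rest. No arc leaves $E$, and no arc leaves $E\cup P$.

Partition $E$ into $E_1,E_2$ according to the sender heard. Each $E_s$ is acyclic, because a cycle in it would satisfy (i). Thus $Y_s$ and $X_{E\setminus E_s}$ determine $X_{E_s}$, and so $I(Y_s;X_E)\ge H(X_{E_s})$. Therefore
$$H(Y_1)+H(Y_2)\ge H(X_E)+H(Y_1,Y_2\mid X_E).$$
To obtain (1), it remains to show that $(Y_1,Y_2,X_E)$ determines all messages.

It determines $X_P$, because a cycle in $P$ would satisfy (ii). The set $Q$ avoids $M_c$, so it is the disjoint union of $Q_1=Q\cap M_1$ and $Q_2=Q\cap M_2$. Each $Q_s$ is acyclic, since its receivers hear sender $s$ and (i) fails. To find $X_{Q_1}$, replace $X_{Q_2}$ by a constant. This leaves $Y_1$ unchanged, and the new value of $Y_2$ can be computed from $X_{E\cup P}$. Acyclic decoding now gives $X_{Q_1}$. The same argument gives $X_{Q_2}$. ∎

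Condition 3) takes two reachability searches and three acyclicity tests, so it can be checked in linear time. In the notation of [6], $N^2_{\rm opt}(\mathcal G,M,R)=n$ exactly when it fails.

**Example 1.** In [6, Example 6], the cycle $1\to3\to1$ lies in $M_c$, and there is an arc from $1$ to receiver $2\in R_c$. Thus (ii) holds. Receiver 2 is only the end of a path, which explains why it needs no side information.

With three senders, a saving need not come from a single cycle.

**Example 2.** Let $M_0=\{1,3\}$, $M_1=\{2,3\}$, and $M_2=\{1,4\}$. Receivers 1 and 2 hear senders 0 and 1 and know each other's message. Receivers 3 and 4 hear senders 0 and 2 and know each other's message. Then $(x_1+x_3,\ x_2+x_3,\ x_1+x_4)$ is a saving code.

Both cycles are needed. If receivers 3 and 4 lose their side information, the codeword determines $x_3,x_4$. Given these, $y_0$ depends only on $x_1$ and $y_1$ only on $x_2$, so they must determine these messages too. Hence (1) holds. The other case is symmetric.

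## IV. Information Inequalities as Cellular Networks

### A. A Normal Form

An *index code on a digraph* $D$ is a single-sender code in which receiver $t$ knows the messages in $N(t)$. We denote its message lengths by $d_t$ and its codelength by $r$.

The next lemma converts a form into a question about such codes. Its last part uses the type class construction of [12] and the covering by translates that relates storage codes to index codes [13]–[15].

**Lemma 1.** From a form $\ell$, one can compute a digraph $D$ on a set $T$ and an integer $c\ge2$ with the following properties.

1. If $\ell$ is valid, then every tuple $Z=(Z_t)_{t\in T}$ satisfies
$$\sum_{t\in T}I(Z_t;Z_{N(t)})\le c\,\tau(Z).\tag{2}$$
If $\ell$ is $\mathbb F$-valid, then every $\mathbb F$-linear tuple satisfies (2).
2. If $\ell$ is not $\mathbb F$-valid, then $D$ has an $\mathbb F$-linear index code with $\sum_td_t>cr$.
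3. If $\ell$ is not valid, then $D$ has a binary index code with $\sum_td_t>cr$.

*Proof.* We may assume $m\ge2$.

*Balancing.* If some $r_i$ in Claim 1 is negative, then $\ell$ fails over every field: take $W_i$ uniform and the other variables constant. In this case replace $\ell$ by $-I(W_1;W_2)$. Otherwise replace $\ell$ by $\ell^\circ$. In either case, the new form has all $r_i=0$. With $\gamma_A$ denoting its coefficients, it therefore equals $-\sum_A\gamma_A\tau(W_A)$.

Passing to $\ell^\circ$ does not change validity, by Claim 1. It does not change $\mathbb F$-validity either. One direction follows from $\ell^\circ\le\ell$. For the other, regard linear variables as spaces of linear functionals and put $W_i'=W_i\cap\sum_{j\ne i}W_j$. The tuples $(w_i)$ with $w_i\in W_i$ and $\sum_iw_i=0$ are the same for $W$ and $W'$. The dimension of those supported in $A$ is $\tau(W_A)/\log|\mathbb F|$, so $\tau(W_A)=\tau(W'_A)$. Moreover, $W_i'\subseteq\sum_{j\ne i}W_j'$. Hence $\ell^\circ(W)=\ell^\circ(W')=\ell(W')$.

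*Construction.* The chain rule gives two expressions:
$$\tau(W_A)=\sum_{i\in A}I(W_i;W_{A\cap[i-1]})=\tau(W)-\sum_{i\notin A}I(W_i;W_{A\cup[i-1]}).$$
Use the first when $\gamma_A>0$ and the second when $\gamma_A<0$. Listing terms with repetition, we obtain
$$\ell(W)=c\,\tau(W)-\sum_{t\in T}I(W_{i_t};W_{K_t}),\qquad i_t\notin K_t.\tag{3}$$

Let $T_i=\{t:i_t=i\}$. Expanding $\tau(W)$ in an order that starts at $i$ writes it as a sum of one mutual information for each $j\ne i$. Add the resulting zero form to (3), once for each $i$. This increases $c$ by $m$ and every $|T_j|$ by $m-1$. After enough repetitions, $c\ge2$ and $1\le|T_i|\le c$ for all $i$. Define $D$ by
$$N(t)=(T_{i_t}\setminus\{t\})\cup\bigcup_{j\in K_t}T_j .$$

*Proof of 1).* Given $Z$, put $W_i=Z_{T_i}$. The chain rule gives
$$I(Z_t;Z_{N(t)})\le\tau(Z_{T_{i_t}})+I(W_{i_t};W_{K_t}).$$
Sum over $t$, and use $|T_i|\le c$ and $\ell(W)\ge0$. The sum is at most $c\sum_i\tau(Z_{T_i})+c\,\tau(W)=c\,\tau(Z)$.

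*A construction for 2) and 3).* Suppose that every $W_A$ is uniform on its support. Identify the support of $W_i$ with an abelian group $G_i$, and put $I_t=I(W_{i_t};W_{K_t})$. Let
$$\mathcal C=\Big\{z\in\prod_tG_{i_t}:\ \Big(\sum_{t\in T_i}z_t\Big)_{i\in[m]}\text{ lies in the support of }W\Big\}.$$
The density of $\mathcal C$ in the product is $2^{-\tau(W)}$. For $z\in\mathcal C$, let
$$\Lambda_t(z)=\{z'_t:\ z'\in\mathcal C,\ z'_{N(t)}=z_{N(t)}\}.$$
This list is a translate of the set of values of $W_{i_t}$ compatible with one value of $W_{K_t}$. It therefore has density $2^{-I_t}$ in $G_{i_t}$.

*Proof of 2).* Take an $\mathbb F$-linear $W$ with $\ell(W)<0$, and use the vector space structure on each $G_i$. Then $\mathcal C$ and $\Lambda_t(0)$ are subspaces. Choose a complement $E_t$ of $\Lambda_t(0)$. It has dimension $d_t=I_t/\log|\mathbb F|$.

The subspace $\mathcal C'=\mathcal C\cap\bigoplus_tE_t$ has codimension $r\le\tau(W)/\log|\mathbb F|$ in $\bigoplus_tE_t$. On $\mathcal C'$, the coordinates in $N(t)$ determine coordinate $t$. Thus sending the coset of $\mathcal C'$ that contains the message tuple is an index code. By (3), $\sum_td_t>cr$.

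*Proof of 3).* By continuity, some distribution with rational probabilities has $\ell=-\epsilon<0$. Let $L$ be a large multiple of its denominators. Let $W$ be uniform on the sequences of length $L$ that have exactly this empirical distribution. By symmetry, each $W_A$ is uniform on its support. Its entropy is $L$ times the original entropy, up to $O(\log L)$. Hence
$$\sum_tI_t-c\,\tau(W)\ge\epsilon L-O(\log L).$$

Put $d_t=\max\{0,\lfloor I_t-\log(2|T|)\rfloor\}$ and $d=\sum_td_t=O(L)$. Choose maps $g_t:\{0,1\}^{d_t}\to G_{i_t}$ with independent uniform values, and write $g(x)=(g_t(x_t))_t$. Call $x\in\{0,1\}^d$ *good* if $g(x)\in\mathcal C$ and, for every $t$, no $x'_t\ne x_t$ has $g_t(x_t')\in\Lambda_t(g(x))$.

For fixed $x$, the first condition has probability $2^{-\tau(W)}$. Given $g(x)$, the second fails with probability at most $\sum_t(2^{d_t}-1)2^{-I_t}\le1/2$. So for some $g$, the good set has density at least $2^{-\tau(W)-1}$. On this set, $x_{N(t)}$ determines $x_t$.

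By a union bound, $\lceil(d+1)2^{\tau(W)+1}\rceil$ random translates of the good set cover $\mathbb F_2^d$ with positive probability. The sender names a translate that contains the message tuple. This is an index code with $r\le\tau(W)+O(\log L)$. Thus $d>cr$ for large $L$. ∎

### B. A Network for Every Inequality

**Theorem 2.** From a form $\ell$, one can compute a cellular network with the following properties.

1. Each message is known to two senders, and each receiver hears two senders.
2. Uncoded transmission is optimal if and only if $\ell$ is valid.
3. For every finite field $\mathbb F$, there is an $\mathbb F$-linear saving code if and only if $\ell$ is not $\mathbb F$-valid.

*Proof.* Take $D$ and $c$ from Lemma 1. Arrange messages $x_{t,g}$ in an array with rows $t\in T$ and columns $g\in\mathbb Z_c$. Each row and each column has a sender that knows exactly its messages. Receiver $(t,g)$ hears the senders of row $t$ and column $g+1$, and it knows $x_{t',g+1}$ for $t'\in N(t)$.

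Suppose that $D$ has a binary or $\mathbb F$-linear index code with $\sum_td_t>cr$. Each column sender applies this code to its column. Each row sender transmits $c-1$ of the differences $x_{t,g}-x_{t,g+1}$, which determine the last one. Receiver $(t,g)$ decodes $x_{t,g+1}$ from the column and then obtains $x_{t,g}$. The length is
$$cr+(c-1)\sum_td_t<c\sum_td_t .$$
The code is linear if the index code is. With Lemma 1, this gives the saving codes in 2) and 3).

Conversely, assume (2) and consider any code. Let $X_t$ be row $t$ and $Y_t$ its sub-codeword. Let $Y'_g$ be the sub-codeword of column $g$, and put $J_{t,g}=(Y'_g,X_{N(t),g})$.

Fixing all messages outside row $t$ does not change $Y_t$. The decoder of receiver $(t,g-1)$ then shows that $X_{t,g-1}$ is a function of $(Y_t,X_{t,g})$. Hence $Y_t$ and any one message of the row determine the whole row. In particular, $(Y_t,J_{t,g})$ determines $X_t$. Since $J_{t,g}$ depends only on column $g$,
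$$H(X_t)\le H(Y_t)+I(X_{t,g};J_{t,g}).\tag{4}$$

Apply (2) to column $g$ conditioned on $Y'_g$. By independence, its conditional total correlation is $H(Y'_g)-\eta$, where $\eta=\sum_tI(X_{t,g};Y'_g)\ge0$. Therefore
$$\sum_tI(X_{t,g};J_{t,g})\le\eta+c\,(H(Y'_g)-\eta)\le cH(Y'_g).$$
Averaging (4) over $g$ and summing over $t$ gives (1). For an $\mathbb F$-linear code, this argument uses (2) only for $\mathbb F$-linear tuples. ∎

**Corollary 1.** There is a cellular network that has a binary nonlinear saving code, but no linear saving code over any finite field at any message length.

*Proof.* Apply Theorem 2 to Ingleton's form
$$I(W_1;W_2\mid W_3)+I(W_1;W_2\mid W_4)+I(W_3;W_4)-I(W_1;W_2).$$
It is $\mathbb F$-valid for every $\mathbb F$ [16], but it is not valid [17]. ∎

## V. Cellular Networks With Four Senders

The number of senders in Theorem 2 grows with $\ell$. We reduce it to four in two steps. First, the threshold $c$ is replaced by the fixed threshold $1/2$ for the rate of a storage code. Then we construct a four-sender network that detects this threshold.

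### A. Reduction to Rate One Half

**Definition 3.** A *storage code* on a digraph $\Gamma$ is a tuple $(Z_v)$ of random variables in which each $Z_v$ is a function of $Z_{N(v)}$. A *storage subspace* is a subspace $K\subseteq\bigoplus_v\mathbb F^{d_v}$ on which $z_{N(v)}$ determines $z_v$ for every $v$.

**Lemma 2.** From a form $\ell$, one can compute a digraph $\Gamma$ with the following properties.

1. If $\ell$ is valid, then every storage code on $\Gamma$ satisfies
$$2H(Z)\le\sum_vH(Z_v).\tag{5}$$
If $\ell$ is $\mathbb F$-valid, then every $\mathbb F$-linear storage code satisfies (5).
2. If $\ell$ is not $\mathbb F$-valid, then $\Gamma$ has a storage subspace over $\mathbb F$ with $2\dim K>\sum_vd_v$.

*Proof.* Take $D$ and $c$ from Lemma 1. Put $h=2c-2$ and $\lambda=1-1/c$, so that $h/c=2\lambda$. Fix a rooted full binary tree with leaf set $\mathbb Z_h$ and with $c-1$ leaves in each subtree of the root.

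Replace each vertex $t$ of $D$ by a block $B_t$. The block has $h$ *share vertices*, indexed by $\mathbb Z_h$, and one further vertex for each non-root node $\mu$ of the tree, also called $\mu$. Each tree node $\nu$ has an *output set* $O(\nu)\subseteq B_t$:

- for a leaf $j$, it consists of the share vertices $j,j+1,\ldots,j+c-1$;
- for an internal node, it consists of the vertices of its two children.

If $\mu'$ is the sibling of $\mu$, set $N(\mu)=\{\mu'\}\cup O(\mu)$. Let $O_t$ be the output set of the root in $B_t$. Each share vertex of $B_t$ has out-neighborhood $\bigcup_{t'\in N(t)}O_{t'}$. This defines $\Gamma$.

*Proof of 1).* Let $Z$ be a storage code. Put $U_t=Z_{O_t}$ and $\alpha_t=U_{N(t)}$. We claim that
$$\Delta_t:=\sum_{v\in B_t}H(Z_v)-2H(Z_{B_t}\mid\alpha_t)\ \ge\ 2\lambda I(U_t;\alpha_t).\tag{6}$$

The shares in $B_t$ are functions of $\alpha_t$. Let $S$ be the sum of their entropies. List the internal tree nodes with children before parents. Let $\Omega_\nu$ consist of $\alpha_t$ and the variables in the output sets of all internal nodes preceding $\nu$.

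Let $\mu,\mu'$ be the children of $\nu$. Then $\Omega_\nu$ determines $Z_{O(\mu)}$ and $Z_{O(\mu')}$. So, given $\Omega_\nu$, each of $Z_\mu,Z_{\mu'}$ determines the other. With $\epsilon_\mu=I(Z_{\mu'};\Omega_\nu)$ and $\epsilon_{\mu'}=I(Z_\mu;\Omega_\nu)$, this gives
$$H(Z_\mu)+H(Z_{\mu'})-2H(Z_{O(\nu)}\mid\Omega_\nu)=\epsilon_\mu+\epsilon_{\mu'}.$$
Summing over $\nu$ yields $\Delta_t=S+\sum_\mu\epsilon_\mu$.

Since $Z_{O(\nu)}$ is a function of $(Z_{O(\mu)},Z_{\mu'})$, we also have
$$I(Z_{O(\nu)};\alpha_t)\le I(Z_{O(\mu)};\alpha_t)+I(Z_{\mu'};\alpha_t\mid Z_{O(\mu)})\le I(Z_{O(\mu)};\alpha_t)+\epsilon_\mu .$$
Iterate this from the root to a leaf, and bound the last mutual information by the sum of the entropies of that leaf's shares. Now sum over the $h$ leaves. Each share occurs $c$ times, and each non-root node lies on at most $c-1$ of the paths. Thus
$$h\,I(U_t;\alpha_t)\le cS+(c-1)\sum_\mu\epsilon_\mu\le c\,\Delta_t,$$
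which is (6).

Inequality (2) for $U=(U_t)_t$ can be written as
$$H(U)\le\sum_t\big[H(U_t\mid\alpha_t)+\lambda I(U_t;\alpha_t)\big].$$
Together with (6), it gives
$$H(Z)\le H(U)+\sum_tH(Z_{B_t}\mid U_t,\alpha_t)\le\sum_t\big[H(Z_{B_t}\mid\alpha_t)+\lambda I(U_t;\alpha_t)\big]\le\frac12\sum_vH(Z_v).$$

*Proof of 2).* Let $K_0$ be the kernel of the linear index code of Lemma 1, and put $d=\sum_td_t$. Then $K_0$ is a storage subspace on $D$, and $\dim K_0\ge d-r>\lambda d$.

Choose $e$ with $|\mathbb F|^e\ge h$, and replace $K_0$ by a direct sum of $ce$ copies, rescaling $d_t$ and $d$. For $\xi\in K_0$, encode $\xi_t$ into $h$ shares of length $d_t/c$, any $c$ of which determine it. A Reed–Solomon code over the degree-$e$ extension of $\mathbb F$ does this $\mathbb F$-linearly. For each sibling pair in $B_t$, take a free vector $\rho\in\mathbb F^{d_t}$ and store $\rho$ and $\rho+\xi_t$.

Every output set in $B_t$ determines $\xi_t$, and $\xi_{N(t)}$ determines $\xi_t$. So the stored tuples form a storage subspace $K$ on $\Gamma$. Since the tree has $h-1$ internal nodes, the total length is
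$$2\lambda d+2(h-1)d<2\big(\dim K_0+(h-1)d\big)=2\dim K.\qquad∎$$

### B. Problem Description and Encoding Procedure

**Definition 4.** For a digraph $\Gamma$, the network $\mathcal N(\Gamma)$ has four senders $s_0,s_1,s_2,s_3$. There are three *colors* $i\in\{1,2,3\}$, read cyclically, so that $3+1=1$. For each color $i$ and vertex $v$, there are five messages, as follows.

| Message | Known to senders | Its receiver hears | Its receiver knows |
|---|---|---|---|
| $a^i_v$ | $s_i$ | $s_0,s_i$ | $u^i_v$ |
| $u^i_v$ | $s_0,s_{i+1},s_{i+2}$ | $s_{i+1}$ | $b^i_v$ |
| $b^i_v$ | $s_i,s_{i+1}$ | $s_0,s_i$ | $w^i_v$ |
| $w^i_v$ | $s_0,s_{i+1},s_{i+2}$ | $s_{i+1}$ | $p^i_v$ |
| $p^i_v$ | $s_{i+1}$ | $s_0,s_i,s_{i+1}$ | $a^i_{v'}$ for $v'\in N(v)$ |

We write $a^i=(a^i_v)_v$, and similarly for the other letters. As in Example 2, one symbol of $s_0$ can serve several colors, because $s_i$ can cancel the contributions of the colors other than $i$.

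**Proposition 1.** Let $K$ be a storage subspace on $\Gamma$ over $\mathbb F$, and let $d=\sum_vd_v$. Then $\mathcal N(\Gamma)$ has an $\mathbb F$-linear code with total message length $15d$ and codelength $16d-2\dim K$. It is saving if $2\dim K>d$.

*Proof.* Give all messages at $v$ length $d_v$, and put $k=\dim K$. Choose linear maps $\varphi:\mathbb F^d\to\mathbb F^{d-k}$ and $\psi:\mathbb F^d\to\mathbb F^k$ such that $\ker\varphi=K$ and $(\varphi,\psi)$ is bijective. Sender $s_0$ transmits the $4d-2k$ symbols
$$u^1+u^2+u^3,\qquad\varphi(w^1),\ \varphi(w^2),\ \varphi(w^3),\qquad\psi(w^1+w^2+w^3).$$
For $i=1,2,3$, sender $s_i$ transmits the $4d$ symbols
$$a^i+u^{i+1}+u^{i+2},\qquad\varphi(b^i),\qquad\psi(b^i+w^{i+1}+w^{i+2}),\qquad u^{i+2}-b^{i+2},\qquad w^{i+2}-p^{i+2}.$$

From $s_0$ and $s_i$, one obtains $a^i-u^i$, $\varphi(b^i-w^i)$, and $\psi(b^i-w^i)$, and hence $b^i-w^i$. From $s_{i+1}$, one obtains $u^i-b^i$ and $w^i-p^i$. This satisfies the first four types of receivers.

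The receiver of $p^i_v$ has all four differences, so it knows $a^i-p^i$. Its side information then gives $p^i_{N(v)}$. It also knows $\varphi(p^i)=\varphi(w^i)-\varphi(w^i-p^i)$. Since $\ker\varphi$ is a storage subspace, these data determine $p^i_v$. ∎

**Example 3.** Let $\Gamma$ be the complete digraph on three vertices, and let $K$ be the single parity check code. Then $\mathcal N(\Gamma)$ has 45 messages and a scalar linear code of length 44.

### C. Lower Bound on the Codelength

Fix any code for $\mathcal N(\Gamma)$. From now on, the message symbols denote independent uniform random variables. Let $X^i$ be the tuple of all messages of color $i$, and let $X=(X^1,X^2,X^3)$. Define
$$V_i=(Y_0,Y_i,Y_{i+1}),\qquad\kappa_i=H(X^i\mid V_i),\qquad\delta_i=\sum_vH(a^i_v\mid V_i).$$

The tuple $V_i$ contains everything heard by receivers of color $i$. Given $V_i$, one can therefore decode along the chain
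$$a^i_{N(v)}\ \longrightarrow\ p^i_v\ \longrightarrow\ w^i_v\ \longrightarrow\ b^i_v\ \longrightarrow\ u^i_v\ \longrightarrow\ a^i_v.\tag{7}$$

In the next two lemmas, we omit the superscript of color 3 and put
$$\Theta=(X^1,X^2),\qquad\Omega=(Y_0,Y_1,\Theta).$$
By Definition 4,
$$Y_0,Y_2\text{ are functions of }(\Theta,u,w),\qquad Y_3\text{ is a function of }(\Theta,a,b).\tag{8}$$

The first lemma uses zero-error decoding through an argument on supports, in the spirit of [18].

**Lemma 3.** For every vertex $v$, $H(a_v\mid V_3)\le I(b_v;\Omega)$.

*Proof.* Write two of the decoders as $a_v=f(Y_0,Y_3,u_v)$ and $u_v=g(Y_1,b_v)$, extended arbitrarily to all arguments. Let $\mathcal B$ be the alphabet of $b_v$. Let $\mathcal B(\Omega)$ be the set of values of $b_v$ that are compatible with the value of $\Omega$.

Fix a message tuple $x$, with sub-codewords $y_s$. We claim that
$$f\big(y_0,y_3,g(y_1,\beta)\big)=a_v(x)\qquad\text{for all }\beta\in\mathcal B(\Omega(x)).\tag{9}$$
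Choose a message tuple $x'$ with $\Omega(x')=\Omega(x)$ and $b_v(x')=\beta$. Then $u_v(x')=g(y_1,\beta)$. Form $x''$ from $x'$ by replacing its messages $a,b$ with those of $x$. By (8), the sub-codewords of $s_0$ and $s_3$ at $x''$ are $y_0$ and $y_3$. Also, $u_v(x'')=g(y_1,\beta)$ and $a_v(x'')=a_v(x)$. Correct decoding at $x''$ proves (9).

For each value $(y_0,y_3,y_1)$ of $V_3$, let $\pi(\cdot\mid y_0,y_3,y_1)$ be the law of $f(y_0,y_3,g(y_1,\beta))$ for uniform $\beta\in\mathcal B$. By (9), $\pi(a_v\mid V_3)\ge|\mathcal B(\Omega)|/|\mathcal B|$. Entropy is at most cross-entropy, so
$$H(a_v\mid V_3)\le\mathbb E[-\log\pi(a_v\mid V_3)]\le\log|\mathcal B|-\mathbb E\log|\mathcal B(\Omega)|\le H(b_v)-H(b_v\mid\Omega).\qquad∎$$

**Lemma 4.** Every code for $\mathcal N(\Gamma)$ satisfies
$$\sum_{s=0}^3H(Y_s)\ge H(X)+\delta_3-\kappa_1-\kappa_2 .$$

*Proof.* The left side is at least $H(V_1)+H(Y_3)$. By the chain rule, this equals
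$$\big[I(X^2;V_1)+I(\Theta;Y_3)\big]+I(X^1;V_1\mid X^2)+H(Y_3\mid\Theta)+H(V_1\mid\Theta).$$
We bound the four parts in turn.

By (8), $(X^2,Y_0,Y_2)$ is a function of $(\Theta,u,w)$, and $(u,w)$ is independent of $(\Theta,Y_3)$. Hence
$$I(X^2;Y_3\mid Y_0,Y_2)\le I(\Theta,u,w;Y_3)=I(\Theta;Y_3).$$
Since $V_1$ contains $(Y_0,Y_2)$, it follows that
$$I(X^2;V_1)+I(\Theta;Y_3)\ge I(X^2;Y_0,Y_2,Y_3)=H(X^2)-\kappa_2.\tag{10}$$

Independence of the colors gives
$$I(X^1;V_1\mid X^2)\ge H(X^1)-\kappa_1.\tag{11}$$

Given $(\Theta,u,w)$, the value of $Y_0$ is known, and $Y_3$ then determines $(a,b)$. Thus
$$H(Y_3\mid\Theta)\ge H(Y_3\mid\Theta,u,w)=H(a,b).\tag{12}$$

Given $(\Theta,a,b)$, the value of $Y_3$ is known, and by (7) the pair $(Y_0,Y_1)$ then determines $(u,w,p)$. Thus
$$H(V_1\mid\Theta)\ge H(Y_0,Y_1\mid\Theta)=H(u,w,p)+I(a,b;\Omega).$$
The $b_v$ are independent, so $I(a,b;\Omega)\ge\sum_vI(b_v;\Omega)$. Lemma 3 now gives
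$$H(V_1\mid\Theta)\ge H(u,w,p)+\delta_3.\tag{13}$$
Adding (10)–(13) proves the lemma. ∎

**Proposition 2.** If every storage code on $\Gamma$ satisfies (5), then uncoded transmission is optimal in $\mathcal N(\Gamma)$. If every $\mathbb F$-linear storage code satisfies (5), then $\mathcal N(\Gamma)$ has no $\mathbb F$-linear saving code.

*Proof.* The network is invariant under a cyclic shift of the colors and of the senders $s_1,s_2,s_3$. Averaging the three shifts of Lemma 4 gives
$$\sum_{s=0}^3H(Y_s)\ge H(X)+\frac13\sum_{i=1}^3(\delta_i-2\kappa_i).$$
By (7), conditioned on any value of $V_i$, the tuple $a^i$ is a storage code on $\Gamma$ and determines $X^i$. Hence (5) gives
$$2\kappa_i=2H(a^i\mid V_i)\le\delta_i,$$
and (1) follows. For an $\mathbb F$-linear code, these conditional laws are translates of $\mathbb F$-linear storage codes. ∎

### D. Undecidability

**Theorem 3.** From a form $\ell$, one can compute a cellular network with four senders such that:

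1. if $\ell$ is valid, then uncoded transmission is optimal;
2. for every finite field $\mathbb F$, there is an $\mathbb F$-linear saving code if and only if $\ell$ is not $\mathbb F$-valid.

*Proof.* Take $\mathcal N(\Gamma)$ for the digraph $\Gamma$ of Lemma 2, and apply Propositions 1 and 2. ∎

**Theorem 4.** It is undecidable whether a cellular network with four senders has a saving code. More precisely, no algorithm distinguishes the four-sender networks that have a binary linear saving code from those in which uncoded transmission is optimal among all codes. The existence of a saving code and the existence of a binary linear saving code are both complete for the recursively enumerable sets.

*Proof.* Apply Theorem 3 to the form of Claim 2. If the machine halts, the network has a binary linear saving code. If it runs forever, the network has no saving code. Both properties are recursively enumerable, since codes can be listed and each can be checked on its finitely many message tuples. ∎

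**Remark 1.** For a fixed alphabet and a fixed message length, the problem is a finite search. Theorem 4 therefore implies that no computable function of a four-sender network bounds the message length that a binary linear saving code may need. For two senders, length one always suffices by Theorem 1.

**Remark 2.** Some forms are $\mathbb F$-valid in every odd characteristic but not $\mathbb F_2$-valid, and others are $\mathbb F$-valid in characteristic two but not $\mathbb F_3$-valid [19]. By Theorem 3, whether linear coding helps at all with four senders can thus depend on the field.

**Remark 3.** We do not prove the converse of Theorem 3, part 1), because the code of Proposition 1 uses linearity. Accordingly, Corollary 1 is not claimed for four senders.

## VI. Conclusions

In this paper, we studied when a zero-error unicast index code can beat uncoded transmission in a cellular network. For two senders, the answer is a reachability condition on cycles, and it is the same for scalar linear codes and for arbitrary codes. For four senders and unrestricted message length, the question is undecidable. With an unbounded number of senders, it expresses every integer linear information inequality, and a saving may require a nonlinear code.

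The only number of senders for which decidability is not settled is three. Example 2 shows that a criterion for that case would have to account for savings that need several disjoint cycles.

## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[3] L. Ong, C. K. Ho, and F. Lim, "The single-uniprior index-coding problem: The single-sender case and the multi-sender extension," arXiv:1412.1520.

[4] C. Thapa, L. Ong, and S. J. Johnson, "Graph-theoretic approaches to two-sender index coding," arXiv:1609.08878.

[5] P. Sadeghi, F. Arbabjolfaei, and Y.-H. Kim, "Distributed index coding," arXiv:1604.03204.

[6] J.-W. Kim and J.-S. No, "Linear index coding with multiple senders and extension to a cellular network," arXiv:1901.07136.

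[7] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

[8] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

[9] R. Chen, "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918.

[10] G. Konstantinidis, X. Li, and F. Mogavero, "Diophantus strikes back: Undecidability of bag containment," arXiv:2612.33121.

[11] T. H. Chan, "Balanced information inequalities," *IEEE Trans. Inf. Theory*, vol. 49, no. 12, 2003.

[12] T. H. Chan and R. W. Yeung, "On a relation between information inequalities and group theory," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, 2002.

[13] N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, "Broadcasting with side information," in *Proc. IEEE FOCS*, 2008.

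[14] A. Mazumdar, "On a duality between recoverable distributed storage and index coding," in *Proc. IEEE ISIT*, 2014.

[15] K. Shanmugam and A. G. Dimakis, "Bounding multiple unicasts through index coding and locally repairable codes," in *Proc. IEEE ISIT*, 2014.

[16] A. W. Ingleton, "Representation of matroids," in *Combinatorial Mathematics and Its Applications*, Academic Press, 1971.

[17] D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin, "Inequalities for Shannon entropy and Kolmogorov complexity," *J. Comput. Syst. Sci.*, vol. 60, no. 2, 2000.

[18] T. Kaced, A. Romashchenko, and N. Vereshchagin, "Conditional information inequalities and combinatorial applications," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, 2018.

[19] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," in *Proc. IEEE FOCS*, 2011.
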